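\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Ot}{\widetilde O_P}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Inference Using Trained ReLU Networks Without Debiasing:\\ Accurate Networks Learn the Riesz Representer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-in and quasi-likelihood ratio (QLR) inference on a neural network sieve requires that the fitted network can be moved, within the sieve, in the direction of a Riesz representer. For trained hidden units this property has been an assumption. This paper derives it from accuracy alone, for ReLU networks with one hidden layer in every dimension. For almost every function $h_0$ in the variation space, in the sense of prevalence, the hidden units of \emph{any} network that has polynomially bounded weights and lies within $\delta$ of $h_0$ approximate every smooth function to within $\delta^{1-o(1)}$. Hence, under size and rate conditions of the usual $n^{-1/4}$ type, any training algorithm that ends by fitting the output layer gives efficient plug-in estimates of smooth regression functionals and a QLR statistic with a chi-square limit. No Riesz representer is estimated, and neither sample splitting nor undersmoothing is used. If no single additional unit improves the fit significantly, the same holds for almost every function in a H\"older or Sobolev space of any order, and the representer need not be smooth. The theory allows beta-mixing data, unbounded regressors and endogeneity. The exceptional set of functions cannot be removed.
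\end{abstract}

\section{Introduction}

Let $h_0$ be an unknown function on $\R^d$ that satisfies the time series conditional moment restriction
\begin{equation}\label{model}
\E[\,Y_{t+1}-h_0(W_t)+\gamma h_0(W_t^+)\mid\mathcal F_t\,]=0,
\end{equation}
where $\gamma$ is known. For $\gamma=0$ this is a nonparametric regression or autoregression if $W_t$ is $\mathcal F_t$-measurable, and a nonparametric instrumental variables (NPIV) model otherwise. For $\gamma\in(0,1)$ it is the Bellman equation of off-policy evaluation.

This paper asks whether one may fit $h_0$ by a neural network $\widehat h$, plug the fit into a linear functional $\phi$, and then proceed as with a series estimator. \citet{CLW} develop such a theory for general nonlinear sieves. They conclude that the limit of $\phi(\widehat h)$ does not depend on the sieve and that the QLR statistic is asymptotically chi-square. The decisive hypothesis is their Assumption 4.4, a version of Condition C of \citet{Shen}. Let $v^*$ be the Riesz representer of $\phi$ and let $x$ be of order $n^{-1/2}$. The hypothesis asks that $\widehat h+xv^*$ be approximated within the sieve with an error far smaller than $n^{-1/2}$.

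For a linear sieve it is enough that the sieve approximate $v^*$. For a network this is not enough, because adding an approximation of $v^*$ to $\widehat h$ enlarges the architecture. One must work with the units that $\widehat h$ already has, and these were selected to fit $h_0$, with no regard for $v^*$. This is the usual reason for expecting a plug-in network to be biased.

We show that for almost every $h_0$ the selection does no harm. The main result, Theorem \ref{thm:feat}, is deterministic. For almost every $h_0$ in the variation space, every smooth $v$, and every network $g$ with one hidden ReLU layer and polynomially bounded weights,
\begin{equation}\label{headline}
\|g-h_0\|\le\delta\quad\Longrightarrow\quad \inf_{u\in V(g)}\|u-v\|\le\delta^{1-o(1)},
\end{equation}
where $V(g)$ consists of the networks with the same hidden layer as $g$. The reason is that a typical function has fine structure along every hyperplane. A network that leaves some region of hyperplanes without units pays for it in its distance from $h_0$, and that payment bounds what the same region costs in approximating $v$.

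Since (\ref{headline}) holds for every network, it does not matter how the hidden layer was trained. If $\widehat h$ converges at rate $\delta_n$ and its output layer is optimized, the plug-in bias is of order $\delta_n^{2-o(1)}$, as if an orthogonal score had been used. One fit serves all smooth functionals, and it is legitimate to test a restriction by treating the learned units as fixed regressors. For regression we verify every hypothesis from primitive conditions, in every dimension, at the tuning that is rate-optimal for prediction. There the nonconvex problem need only be solved to statistical precision, and not to $o_P(n^{-1})$. A second version covers almost every function of any given finite smoothness. It applies to networks that one more unit cannot improve significantly, such as those selected by an information criterion.

The results concern one hidden layer and root-$n$ estimable functionals, and they are pointwise in $h_0$. The last restriction is unavoidable: Proposition \ref{prop:fail} shows that at some $h_0$ the limit does depend on the sieve.

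\bigskip

Root-$n$ normality of plug-in network estimators goes back to \citet{ChenShen} and \citet{ChenWhite}, whose arguments use local perturbations of the kind just described. Sieve minimum distance and sieve QLR inference are due to \citet{AiChen} and \citet{ChenPouzo}. Much of the later literature avoids the difficulty by estimating the representer \citep{DML,FLM}. Where the required approximation has been proved, it has been built into the estimator. \citet{BGG} use random, untrained hidden weights. \citet{YCY} use overparameterized networks whose tangent space is controlled through the random initialization. \citet{QLC} add a series step to a machine learning fit, and \citet{vdLBC} and \citet{GWSV} exploit the optimality conditions of convex norm-constrained problems. \citet{vdLCL} study inference after model selection when the selected model is assumed to approach an oracle model. To our knowledge, no earlier result derives the approximation for freely trained hidden units.

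Several ingredients come from elsewhere. Our roughness condition is a directional analogue of the self-similarity conditions for adaptive confidence bands \citep{GN10}, written in terms of ridgelets \citep{Candes}. That almost every function is as rough as its function space allows is a theme of \citet{FJ}. Approximation from scattered centers by local polynomial reproduction is standard in kernel methods \citep{Wendland,DR}, and \citet{Petrushev} and \citet{LMX} obtain rates for networks with fixed, well distributed units. The rate for the variation space is due to \citet{Bach} and \citet{SX}. What is new is the converse step, from the accuracy of an arbitrary network to the distribution of its units, and the fact that the two steps have matching exponents.

Section \ref{sec:model} sets out the networks and the estimator. Section \ref{sec:feat} states the approximation theorem. Sections \ref{sec:norm} and \ref{sec:qlr} derive the limits of plug-in estimators and of QLR statistics. Section \ref{sec:ex} treats examples and Section \ref{sec:conc} concludes. All proofs are in the appendices.

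\section{The model}\label{sec:model}

\subsection{The learning space}

For $w\in\R^d$ write $\bar w=(w,1)$, and let $\Sp$ be the unit sphere of $\R^{d+1}$. A hidden unit is a function $\sigma_\theta(w)=\max\{\theta\cdot\bar w,0\}$. A \emph{network} is a function
\[
g(w)=a_0\cdot\bar w+\sum_{j=1}^m a_j\sigma_{\theta_j}(w),\qquad \theta_j\in\Sp,
\]
together with its list of parameters. Its width is $m(g)=m$ and its total weight is $|g|_1=|a_0|+\sum_j|a_j|$. We write $V(g)$ for the linear space of networks with the same list $\theta_1,\dots,\theta_m$.

The \emph{variation space} $\B$ consists of the functions $a_0\cdot\bar w+\int\sigma_\theta(w)\,d\mu(\theta)$, where $\mu$ is a finite signed measure on $\Sp$. It is normed by the least value of $|a_0|+|\mu|(\Sp)$. We call a function \emph{smooth} if it is $d+3$ times continuously differentiable and it and these derivatives grow at most polynomially.

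Let $f$ be the density of $W_t$ and let $\|\cdot\|$ be the norm of $L^2(f)$. As in \citet{CLW}, the regressor has unbounded support.

\begin{assum}[Regressor distribution]\label{a:f}
On compact sets, $f$ is bounded and bounded away from zero. Moreover, $-\log f(w)/\Lambda(w)\to1$ as $|w|\to\infty$, where $\Lambda$ is continuous, positive off the origin, and positively homogeneous of some degree $\alpha>0$.
\end{assum}

This covers Gaussian, exponential and Weibull tails, and it requires no smoothness of $f$. It is maintained throughout.

\subsection{Semiparametric learning}

Let $X_t$ be an $\mathcal F_t$-measurable vector of instruments, and define
\[
(\A h)_t=h(W_t)-\gamma h(W_t^+),\qquad \rho_t(h)=Y_{t+1}-(\A h)_t,\qquad U_{t+1}=\rho_t(h_0).
\]
Write $\E_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the sample mean, inner product and norm. The criterion is
\[
L_n(g)=Q_n(g)+\lambda_n|g|_1+\tau_n\,m(g)/n,\qquad Q_n(g)=\|P_n\rho(g)\|_n^2 .
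\]
In the \emph{regression case}, $\gamma=0$, $X_t=W_t$, and $P_n$ is the identity. In the \emph{instrumental case}, $P_n$ projects onto the sample values of a linear sieve $\mathcal D_n$ of functions of $X_t$.

The tuning parameters satisfy $0\le\lambda_n\le n^{-1/2-c}$ for some $c>0$, and $0\le\tau_n\le n^{o(1)}$. The first plays the role of weight decay and the second is a price per unit. Both may be zero.

The estimator $\widehat h$ is any data-dependent network whose output layer is optimal:
\begin{equation}\label{refit}
L_n(\widehat h)=\min_{g\in V(\widehat h)}L_n(g).
\end{equation}
This is a convex problem. The hidden units may come from any algorithm applied to the same sample.

\section{Rates of Approximation by Learned Units}\label{sec:feat}

\subsection{Rough functions}

Fix a radial $C^\infty$ function $\chi\ge0$ supported in the unit ball of $\R^d$, with $\chi(0)>0$. Fix a nonzero even Schwartz function $\eta$ on $\R$ whose Fourier transform is nonnegative and has compact support not containing zero. For a point $z$, a unit vector $e$ and a scale $s\in(0,1]$, let
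\[
\psi_{z,e,s}(w)=s^{-1/2}\chi(w-z)\,\eta\big(e\cdot(w-z)/s\big).
\]
The integral $\int h\psi_{z,e,s}\,dw$ measures the oscillation of $h$, at scale $s$, across the hyperplane through $z$ with normal $e$.

\begin{defn}\label{def:rough}
A function $h\in L^2(f)$ is \emph{rough of order $\kappa>0$} if the following holds for every $\epsilon\in(0,1)$, every $c>0$, and all sufficiently small dyadic $s$. For each $|z|\le|\log s|^c$ and each unit vector $e$, there are a point $z_1$ and a unit vector $e_1$ with
\[
|z_1-z|+|e_1-e|\le s^{1-\epsilon}\qquad\text{and}\qquad\Big|\int h\,\psi_{z_1,e_1,s}\,dw\Big|\ge s^{\kappa+\epsilon}.
\]
It is \emph{rough} if it is rough of some finite order.
\end{defn}

The natural order for $\B$ is $d+3/2$. There are about $s^{-d}$ distinguishable hyperplanes at scale $s$, and a unit of weight $s^d$ has a coefficient of size $s^{d+3/2}$. A rough function can have any finite number of derivatives.

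Following \citet{HSY}, a Borel property holds for \emph{almost every} element of a Banach space if there is a random element $G$, with compactly supported law, such that for each fixed $h$ the property holds at $h+G$ with probability one.

\begin{prop}[Roughness is typical]\label{prop:prev}
(i) Let $\mathbb B$ be a Banach space that is continuously embedded in $L^2(f)$ and in which the Schwartz space is continuously embedded. Then almost every $h\in\mathbb B$ is rough.

(ii) There is a random function $G$, whose law has compact support in $\B\cap L^\infty$, such that for every $h\in L^2(f)$ the function $h+G$ is almost surely rough of order $d+3/2$. In particular, almost every $h\in\B$ is rough of order $d+3/2$.
\end{prop}

Part (i) applies to H\"older and Sobolev spaces of every order, to their polynomially weighted versions, and to their intersections with $\B$.

\subsection{Accuracy forces approximation of other functions}

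\begin{thm}[Approximation by learned units]\label{thm:feat}
Let $h_0$ be rough of order $\kappa$ and let $K<\infty$. Consider any network $g$, of any width, with
\[
\|g-h_0\|\le\delta\qquad\text{and}\qquad|g|_1\le\delta^{-K}.
\]
The following bounds hold as $\delta\to0$, uniformly in $g$.

(i) For every $\theta\in\Sp$ there is $u_\theta\in V(g)$, measurable in $\theta$, such that
\[
\sup_\theta\|\sigma_\theta-u_\theta\|\le\delta^{3/(2\kappa+3)-o(1)},\qquad \sup_\theta|u_\theta|_1\le C.
\]

(ii) If $\kappa=d+3/2$, then for every smooth $v$ there is $u\in V(g)$ such that
\[
\|v-u\|\le\delta^{1-o(1)},\qquad |u|_1\le\delta^{-o(1)}.
\]
\end{thm}

Part (ii) supplies the perturbation that sieve inference needs. The network $g+xu$ has the architecture of $g$, and it lies within $|x|\delta^{1-o(1)}$ of $g+xv$.

The exponent one in part (ii) matters. The estimation rate on $\B$ is $n^{-(d+3)/(4d+6)}$, which approaches $n^{-1/4}$ as $d$ grows, so any fixed smaller exponent would give root-$n$ inference only in low dimensions. For this reason the proof counts the empty regions at every scale, and does not merely bound the largest one.

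\section{Asymptotic Distributions for Functionals}\label{sec:norm}

We write $R_n=\Ot(a_n)$ if $R_n=O_P(n^\epsilon a_n)$ for every $\epsilon>0$. Equivalently, $|R_n|\le n^{\epsilon_n}a_n$ with probability tending to one, for some constants $\epsilon_n\to0$.

\subsection{Riesz representation and accuracy}

\begin{assum}[Dependence]\label{a:dep}
(i) The observations $(Y_{t+1},W_t,W_t^+,X_t)$ are $\mathcal F_{t+1}$-measurable, strictly stationary, and $\beta$-mixing at a geometric rate.

(ii) All moments of $U_{t+1}$ are finite, and $h_0$ grows at most polynomially. If $\gamma\neq0$, the density of $W_t^+$ is at most $Cf$.
\end{assum}

\begin{assum}[Riesz representer]\label{a:riesz}
There is a function $v^*$, smooth or in $\B$, such that $q(X_t)=\E[(\A v^*)_t\mid X_t]$ satisfies $\E q^2>0$ and
\[
\phi(h)=\E[q(X_t)(\A h)_t]
\]
for $h=h_0$ and for all networks $h$. We extend $\phi$ to $L^2(f)$ by this formula.
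\end{assum}

In the regression case $q=v^*$.

\begin{assum}[Rates]\label{a:rates}
The constants $n^{-1/2}\le\bar\delta_n\le\delta_n$ satisfy $\delta_n\bar\delta_n\le n^{-1/2-c}$ for some $c>0$. In the regression case, $\bar\delta_n=\delta_n$. In the instrumental case, there are nonrandom $q_n\in\mathcal D_n$, each of whose moments is bounded in $n$, such that
\[
\E(q_n-q)^2=O(\bar\delta_n^2),\qquad \|P_n\A v^*-q_n\|_n=O_P(\bar\delta_n).
\]
\end{assum}

The last display concerns the series regression of one fixed variable on the instruments. It does not involve the network.

\begin{defn}\label{def:acc}
A data-dependent network $\widetilde h$ is \emph{accurate} if, for some $K,p<\infty$,
\[
\|\widetilde h-h_0\|=\Ot(\delta_n),\quad m(\widetilde h)=\Ot(n\bar\delta_n^2),\quad |\widetilde h|_1=O_P(n^K),\quad \sup_w\frac{|\widetilde h(w)|}{|\bar w|^p}=\Ot(1),
\]
and, in the instrumental case, $Q_n(\widetilde h)=\Ot(\bar\delta_n^2)$.
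\end{defn}

Accuracy is the kind of conclusion that a convergence rate theorem delivers. It makes no reference to $\phi$.

\subsection{Known functionals}

Two alternative conditions are available. The first asks nothing more of the algorithm. The second asks less of $h_0$ and $v^*$.

\begin{assum}[Roughness]\label{a:AB}
One of the following holds.

(A) $h_0$ is rough of order $d+3/2$, and $v^*$ is smooth.

(B) $h_0$ is rough, and the largest decrease in $L_n$ obtainable by adding one hidden unit to $\widehat h$ and changing the output weights is $\Ot(n^{-1})$.
\end{assum}

The second part of (B) holds for a minimizer of $L_n$ over all widths. It also holds at the end of any stepwise procedure that stops when one more unit would not pay its price $\tau_n/n$.

\begin{thm}[Plug-in limit]\label{thm:plug}
Suppose that Assumptions \ref{a:dep}--\ref{a:AB} hold, and that $\widehat h$ is accurate and satisfies (\ref{refit}). Then
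\begin{equation}\label{al}
\sqrt n\,\big(\phi(\widehat h)-\phi(h_0)\big)=\frac1{\sqrt n}\sum_{t=1}^nq(X_t)U_{t+1}+o_P(1)\ \to^d\ \mathcal N\big(0,\E[q^2U^2]\big).
\end{equation}
\end{thm}

This is the influence function of linear sieve estimators. For independent data it is the efficient one in the regression case \citep{Newey}, and in the instrumental case when $\E[U^2\mid X]$ is constant \citep{AiChen}. The estimator does not depend on $\phi$, so a single fit satisfies (\ref{al}) jointly for any finite collection of such functionals.

\subsection{Unknown functionals}

The weighted average derivative $\phi(h)=\E[\Omega(W_t)\cdot\nabla h(W_t)]$, with $\Omega$ known and bounded, depends on the unknown $f$. Its sample analogue needs no correction either.

\begin{thm}\label{thm:ad}
Suppose that the conditions of Theorem \ref{thm:plug} hold for this $\phi$, that $h_0\in\B$, and that $|\widehat h|_1=\Ot(1)$. Then
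\[
\E_n[\Omega\cdot\nabla\widehat h]-\phi(h_0)=\E_n\big[\Omega\cdot\nabla h_0-\phi(h_0)+qU\big]+o_P(n^{-1/2}).
\]
\end{thm}

The asymptotic variance is the long-run variance of the whole bracket. In an autoregression it includes covariances between $q(X_t)U_{t+1}$ and later values of $\Omega\cdot\nabla h_0$.

\section{Quasi-Likelihood Ratio Inference}\label{sec:qlr}

To test $H_0:\phi(h_0)=\phi_0$ for a known functional, let
\[
S_n(\phi_0)=n\big(L_n(\widehat h^R)-L_n(\widehat h)\big),
\]
where $\phi(\widehat h^R)=\phi_0$. The restricted fit may be obtained in either of two ways.

\emph{(a) Frozen hidden layer.} The network $\widehat h^R$ minimizes $L_n$ over $V(\widehat h)$ subject to the restriction.

\emph{(b) Retrained hidden layer.} The networks $\widehat h$ and $\widehat h^R$ minimize $L_n$ up to $o_P(n^{-1})$, without and with the restriction, over all networks of width at most $\bar m_n\le\infty$. Under (B) we take $\bar m_n=\infty$.

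Without penalties, version (a) treats the learned units as fixed regressors, and version (b) is the statistic of \citet{CLW} with constant weighting.

\begin{thm}[Wilks phenomenon]\label{thm:qlr}
Suppose that the conditions of Theorem \ref{thm:plug} hold and that $\widehat h^R$ is accurate. Under $H_0$, in both (a) and (b),
\[
S_n(\phi_0)\to^d\frac{\E[q^2U^2]}{\E q^2}\,\chi^2_1 .
\]
If $\E[U^2\mid X]$ is a positive constant, then $S_n(\phi_0)/\|\rho(\widehat h)\|_n^2\to^d\chi_1^2$.
\end{thm}

\section{Examples}\label{sec:ex}

\subsection{Regression and nonlinear autoregression}

In the regression case, a small training criterion is enough for accuracy.

\begin{assum}\label{a:reg}
The model is in the regression case, $h_0\in\B$, and $\E[e^{xU_{t+1}}\mid\mathcal F_t]\le e^{Cx^2}$ for all real $x$. The tuning parameters are $\lambda_n=n^{-(d+3)/(2d+3)}$ and $\tau_n=\log^2n$.
\end{assum}

\begin{prop}\label{prop:reg}
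Under Assumptions \ref{a:dep}, \ref{a:riesz} and \ref{a:reg}, every data-dependent network $\widetilde h$ with
\begin{equation}\label{tol}
L_n(\widetilde h)\le\inf_gL_n(g)+\Ot(\lambda_n)
\end{equation}
is accurate with $\delta_n^2=\lambda_n$, and has $|\widetilde h|_1=\Ot(1)$. The conclusions of Theorems \ref{thm:plug}, \ref{thm:ad} and \ref{thm:qlr} hold in each of the following cases.

(i) Condition (A) holds, $\widehat h$ is any network satisfying (\ref{refit}) and (\ref{tol}), and the restricted fit is of type (a).

(ii) The function $h_0$ is rough, $\widehat h$ minimizes $L_n$ over all networks, and the restricted fit is of either type.
\end{prop}

As an illustration, let $W_{t+1}=H(W_t)+\varepsilon_{t+1}$, with $H$ bounded and $\varepsilon_t$ independent $\mathcal N(0,I_d)$. Let $Y_{t+1}$ and $h_0$ be the first coordinates of $W_{t+1}$ and $H$. The chain satisfies Doeblin's condition, so it is geometrically $\beta$-mixing. Its stationary density is a Gaussian location mixture with compactly supported mixing law. Hence Assumption \ref{a:f} holds with $\Lambda(w)=|w|^2/2$, and $\log f+\Lambda$ has bounded derivatives of all positive orders. The representer $v^*=-\partial_k\log f$ of the average derivative $\E\,\partial_kh_0(W_t)$ is therefore smooth. So for almost every bounded $h_0\in\B$, any network satisfying (\ref{refit}) and (\ref{tol}) estimates the average derivative at the root-$n$ rate.

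Some condition on $h_0$ is necessary, even for the global minimizer. The next result is an instance of the post-selection phenomenon described by \citet{LP}. Let $\Pi$ be the projection in $L^2(f)$ onto affine functions.

\begin{prop}\label{prop:fail}
Keep the assumptions of Proposition \ref{prop:reg}, and fix the law of $\{(W_t,U_{t+1})\}$. Let $h_0=b_ng_0$, with $g_0\in\B$ and $0\le b_n\le\sqrt{\log n/n}$. The minimizer of $L_n$ satisfies
\[
\phi(\widehat h)-\phi(h_0)=\E_n[(\Pi v^*)U]-b_n\E[(v^*-\Pi v^*)g_0]+o_P(n^{-1/2}).
\]
\end{prop}

Suppose that $v^*$ is not affine and $\E[U^2\mid W]>0$. Then (\ref{al}) fails at $h_0=0$. For suitable $g_0$ and $b_n=\sqrt{\log n/n}$, the root-$n$ scaled error diverges.

\begin{remark}
The exceptional set can be avoided by randomization. Draw $G$ as in Proposition \ref{prop:prev}(ii), independently of the data. Train the network on $Y_{t+1}+G(W_t)$ and subtract $G$ from the fit. Then Proposition \ref{prop:reg}(i) applies at \emph{every} $h_0\in\B$, for all smooth $v^*$.
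\end{remark}

\subsection{NPIV and reinforcement learning}

In the NPIV model, Assumption \ref{a:riesz} reads $\phi(h)=\E\{\E[v^*(W_t)\mid X_t]\,h(W_t)\}$. Here $\delta_n$ is a rate in the strong norm and $\bar\delta_n$ is a rate for the minimum distance criterion. Assumption \ref{a:rates} restricts their product, so $\delta_n$ may be slower than $n^{-1/4}$.

In off-policy evaluation, $W_t=X_t$ is the state-action pair and $Y_{t+1}$ is the reward. The variable $W_t^+$ is the next state, paired with an action drawn from the target policy, and $h_0$ is the $Q$-function. Let $\phi$ be the value of the policy under an initial distribution. Then $q$ is the discounted occupancy density divided by $f$, and $v^*$ is the $Q$-function of the reward $q$.

In both models, Theorems \ref{thm:plug} and \ref{thm:qlr} turn a convergence rate into inference, with no further hypothesis on the span of the trained units. We do not derive the convergence rates for these two models.

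\section{Conclusion}\label{sec:conc}

For almost every structural function, an accurate ReLU network with one hidden layer has already learned units that approximate the Riesz representer. Plug-in and QLR inference are then valid without debiasing, and under condition (A) this is so however the units were trained. Deeper networks and irregular functionals remain open.

\appendix

\section{Proof of Theorem \ref{thm:feat}}

For $\theta,\theta'\in\Sp$ let $\dist(\theta,\theta')=\min\{|\theta-\theta'|,|\theta+\theta'|\}$. Since $\sigma_{-\theta}=\sigma_\theta-\theta\cdot\bar w$, both orientations of each unit of $g$ belong to $V(g)$. We write $|E|$ for the surface measure of $E\subset\Sp$, and
\[
\|\Delta\|_*^2=\int\Delta(w)^2|\bar w|^{-d-3}\,dw .
\]
Assumption \ref{a:f} implies $\|\Delta\|\le C\|\Delta\|_*$.

\subsection{Approximation where units are dense}

Call $\theta\in\Sp$ \emph{$r$-surrounded} if every $\theta^\circ\in\Sp$ with $|\theta^\circ-\theta|\le r$ satisfies $\dist(\theta^\circ,\theta_j)\le c_0r$ for some unit $\theta_j$ of $g$. Here $c_0$ is a small constant depending only on $d$.

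\begin{lem}\label{lem:local}
Let $r\le c_0$. For each $r$-surrounded $\theta$ there is $u_\theta\in V(g)$, measurable in $\theta$ and with $|u_\theta|_1\le C$, such that $\Delta_\theta=\sigma_\theta-u_\theta$ has the following properties.

(i) $\Delta_\theta(w)=0$ whenever $|\theta\cdot\bar w|>3r|\bar w|$, and $\|\Delta_\theta\|_*^2\le Cr^3$.

(ii) For any measurable set $E$ of $r$-surrounded points and any bounded measurable $\nu$,
\[
\Big\|\int_E\nu(\theta)\Delta_\theta\,d\theta\Big\|_*^2\le Cr^{d+3}|E|\sup|\nu|^2 .
\]
\end{lem}

\begin{proof}
\textbf{Step 1: polynomial reproduction.} Take the units $\pm\theta_j$ within $2r$ of $\theta$, and rescale them to points $\vartheta_j$ of the tangent plane $\{\vartheta:\vartheta\cdot\theta=1\}$. These points lie within $3r$ of $\theta$. Every point of the disc $B$ of radius $r$ about $\theta$ in this plane is within $2c_0r$ of one of them.

Let $P$ be a polynomial of degree at most $d+3$ on the plane. By scaling and equivalence of norms, $|\nabla P|\le Cr^{-1}\sup_B|P|$ on the disc of radius $3r$. For small $c_0$ this gives $|P(\theta)|\le\sup_B|P|\le2\max_j|P(\vartheta_j)|$. By the Hahn--Banach theorem there are numbers $c_j$ with
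\[
\sum_j|c_j|\le2,\qquad P(\theta)=\sum_jc_jP(\vartheta_j)\quad\text{for all such }P.
\]
The solution of least Euclidean norm is measurable in $\theta$. Put $u_\theta=\sum_jc_j\sigma_{\vartheta_j}$. By homogeneity, $u_\theta\in V(g)$ and $|u_\theta|_1\le C$.

\textbf{Step 2: proof of (i).} Affine functions are reproduced, so
\[
2\Delta_\theta(w)=|\theta\cdot\bar w|-\sum_jc_j|\vartheta_j\cdot\bar w| .
\]
This is bounded by $6r|\bar w|$. It vanishes if $|\theta\cdot\bar w|>3r|\bar w|$, because all the inner products then have the same sign. Regard $\Delta_\theta$ as an even homogeneous function on $\R^{d+1}$. The substitution $y=\bar w/|\bar w|$ shows that $\|\Delta_\theta\|_*^2=\frac12\int_{\Sp}\Delta_\theta(y)^2dy\le Cr^3$.

\textbf{Step 3: proof of (ii).} For unit vectors, the formula for the mean absolute product of two correlated normal variables gives
\[
\int_{\Sp}|\theta\cdot y||\theta'\cdot y|\,dy=c_d\,k(\theta\cdot\theta'),\qquad k(x)=\sqrt{1-x^2}+x\arcsin x .
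\]
The function $k$ is even and $k''(x)=(1-x^2)^{-1/2}$. Near $x=1$, therefore, $k(x)$ equals $\pi x/2$ plus $(1-x)^{3/2}$ times an analytic function. Also $1-\theta\cdot\theta'=|\theta-\theta'|^2/2$. It follows that the derivatives of order $d+4$ of this kernel, extended homogeneously in $\theta$, are bounded by $C\dist(\theta,\theta')^{-d-1}$.

If $\dist(\theta,\theta')\ge20r$, apply Taylor's theorem and Step 1 against each unit appearing in $\Delta_{\theta'}$. This gives
\[
|\langle\Delta_\theta,\Delta_{\theta'}\rangle_*|\le Cr^{d+4}\dist(\theta,\theta')^{-d-1}.
\]
For closer pairs, (i) gives the bound $Cr^3$. Thus $\int_E|\langle\Delta_\theta,\Delta_{\theta'}\rangle_*|\,d\theta'\le Cr^{d+3}$. Integrating over $\theta\in E$ proves (ii).
\end{proof}

\subsection{Detecting regions without units}

Let $\theta(z,e)\in\Sp$ be the normalization of the vector $(e,-e\cdot z)$.

\begin{lem}\label{lem:test}
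Let $R\ge2$, $|z|,|z'|\le R$, $\psi=\psi_{z,e,s}$ and $\theta=\theta(z,e)$. For small $s$ and every $N$:

(i) $c\le\int\psi^2\le C$ and $|\int\psi\sigma_\theta|\ge cs^{3/2}/R$.

(ii) $|\int\psi(w)\,a\cdot\bar w\,dw|\le C_NR|a|s^N$.

(iii) If $\dist(\theta,\theta')\ge\varrho$, then $|\int\psi\sigma_{\theta'}|\le C_NRs^{-1}(Rs/\varrho)^N$. If moreover $\theta'=\theta(z',e')$, the same bound holds for $|\int\psi\,\psi_{z',e',s}|$.
\end{lem}

\begin{proof}
For every $N$, $\eta$ is the $N$th derivative of a Schwartz function $\eta_N$. Let $\chi_1(x)$ be the integral of $\chi$ over a hyperplane at distance $|x|$ from the origin. Write $\ell(w)=e\cdot(w-z)$. Then
\[
\int\psi^2=\int\eta(y)^2\chi_1(sy)\,dy,\qquad \int\psi\,\ell_+=s^{3/2}\int\eta(y)\,y_+\,\chi_1(sy)\,dy .
\]
As $s\to0$, the last integral tends to $\chi_1(0)\eta_2(0)$. This is nonzero because $\widehat\eta\ge0$, and (i) follows.

For any unit vector $e''$ with $e\cdot e''\ne0$,
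\begin{equation}\label{ibp}
\eta(\ell/s)=\big(s/(e\cdot e'')\big)^N\,\partial_{e''}^N\big[\eta_N(\ell/s)\big].
\end{equation}
Integration by parts with $e''=e$ proves (ii).

For (iii), by (ii) and the evenness of $\eta$ we may assume that $\theta'\cdot\bar w$ is a positive multiple of $\ell'(w)=e'\cdot w-b'$, where $|e'|=1$ and $e\cdot e'\ge0$. Normalization is $1$-Lipschitz outside the unit ball, so
\[
\varrho\le(1+R)|e-e'|+|\ell'(z)| .
\]

Suppose first that $|e-e'|\ge\varrho/(8R)$. Choose $e''\perp e'$ with $e\cdot e''\ge|e-e'|/\sqrt2$, and integrate by parts using (\ref{ibp}). Functions of $\ell'$ are constant along $e''$. The derivatives therefore fall only on the windows $\chi$, and both bounds follow.

Otherwise $|\ell'(z)|\ge3\varrho/4$. At every point of the support of $\psi$ where $|\ell|<\varrho/4$, we then have $|\ell'|\ge\varrho/4$, with the sign of $\ell'(z)$. On this set $\sigma_{\theta'}$ coincides with one affine function, and $|\eta(\ell'/s)|\le C_N(s/\varrho)^N$. Off this set, $|\eta(\ell/s)|\le C_N(s/\varrho)^N$. Together with (ii), this gives both bounds.
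\end{proof}

\subsection{Proof of the theorem}

Fix a small $\epsilon\in(0,1/4)$. Write $x\lessapprox y$ if $x\le\delta^{-C\epsilon}y$ for all small $\delta$, uniformly in $g$, where $C$ does not depend on $\epsilon$. It suffices to prove the error bounds in this sense.

\textbf{Step 1: localization.} Let $L=(C_1\log(1/\delta))^{1/\alpha}$ and $D=\{|w|\le L\}$. Let $p\ge1$ bound the growth exponent of $v$. Choose $C_1$ so large that $\int_{D^c}|\bar w|^{2p}f\le\delta^4$. The approximants below have total weight at most $CL^C$, so their errors outside $D$ are negligible.

Put $f_0=e^{-\Lambda}$. On the ball of radius $L+2$ we have $|\log(f/f_0)|=o(L^\alpha)$. By homogeneity and uniform continuity, $|\Lambda(w)-\Lambda(w')|=o(L^\alpha)$ there whenever $|w-w'|\le2$. Hence
\begin{equation}\label{slow}
f(w)\lessapprox f_0(w)\lessapprox f(w')\qquad(w\in D,\ |w'-w|\le2).
\end{equation}
Also $\delta^{C}\le f_0\le1$ on $D$, and $f_0$ decreases along rays from the origin.

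\textbf{Step 2: counting empty regions.} For dyadic $r\in[\delta,\delta^\epsilon]$ define
\[
F_r(\theta)=\max\{f_0(w):w\in D,\ |\theta\cdot\bar w|\le6r|\bar w|\},\qquad\max\emptyset=0.
\]
For $y>0$, let $E_r(y)$ be the set of $\theta$ that are not $r$-surrounded and satisfy $F_r(\theta)\ge y$. We claim that if $E_r(y)$ contains $M$ points at mutual distance $\dist\ge5r$, then
\begin{equation}\label{count}
M\,y\,r^{2\kappa}\lessapprox\delta^2 .
\end{equation}

Let $\theta$ be one of these points. There is $\theta^\circ$ within $r$ of $\theta$ whose distance from every unit of $g$ exceeds $c_0r$. There is also $w\in D$ with $f_0(w)\ge y$ and $|\theta^\circ\cdot\bar w|\le7r|\bar w|$. The first $d$ coordinates of $\theta^\circ$ have norm at least $1/(4L)$, since otherwise $|\theta^\circ\cdot\bar w|\ge1/2$. So $\theta^\circ=\theta(z,e)$ for some $e$ and some $z$ with $|z-w|\le CrL^2=o(1)$.

Take a dyadic $s\asymp r^{1+2\epsilon}$. Then $|z|\le|\log s|^{2/\alpha}$ for small $\delta$. Definition \ref{def:rough} provides $\psi=\psi_{z_1,e_1,s}$ with
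\[
\Big|\int h_0\psi\Big|\ge s^{\kappa+\epsilon},\qquad|\theta(z_1,e_1)-\theta^\circ|\le CLs^{1-\epsilon}\le CLr^{1+\epsilon/2}\le c_0r/2 .
\]
In this way we obtain $\psi_1,\dots,\psi_M$, where $M\le Cr^{-d}$. Their hyperplanes are at distance at least $c_0r/2$ from one another and from all units of $g$.

We have $Ls/r\le CL\delta^{2\epsilon^2}$ and $|g|_1\le\delta^{-K}$. By Lemma \ref{lem:test}, the integrals $\int g\psi_i$ and $\int\psi_i\psi_{i'}$, $i\ne i'$, are therefore smaller than any power of $\delta$. In particular, the Gram matrix of the $\psi_i$ has bounded norm. By (\ref{slow}), $y\lessapprox f$ on the union $T$ of their supports. Bessel's inequality now gives
\[
\tfrac14Ms^{2\kappa+2\epsilon}\le\sum_i\Big|\int(h_0-g)\psi_i\Big|^2\le C\int_T(h_0-g)^2\,dw\lessapprox\delta^2/y .
\]
Since $r\ge\delta$, this proves (\ref{count}). Taking $M=1$, and then a maximal separated subset of $E_r(y)$, we obtain
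\begin{align}
F_r(\theta)&\lessapprox\delta^2r^{-2\kappa}\qquad\text{if $\theta$ is not $r$-surrounded},\label{one}\\
y\,|E_r(y)|&\lessapprox\delta^2r^{d-2\kappa}.\label{many}
\end{align}

\textbf{Step 3: proof of (i).} Suppose that $\theta$ is not $r$-surrounded. Let $u_\theta$ be the affine function, $0$ or $\theta\cdot\bar w$, that agrees with $\sigma_\theta$ on a closed half-space containing the origin. If $w\in D$ and $\sigma_\theta(w)\ne u_\theta(w)$, then the segment from $0$ to $w$ meets the hyperplane of $\theta$, so $f_0(w)\le F_r(\theta)$. By (\ref{one}),
\begin{equation}\label{drop}
\|\sigma_\theta-u_\theta\|^2\lessapprox\delta^2r^{-2\kappa}.
\end{equation}
If $\theta$ is $r$-surrounded, Lemma \ref{lem:local} gives squared error at most $Cr^3$. The choice $r\asymp\delta^{2/(2\kappa+3)}$ proves (i).

\textbf{Step 4: representation of $v$.} Multiply $v$ by a smooth cutoff that equals one on $D$ and vanishes outside $2D$. The Fourier transform of the product $v_L$ is bounded by $CL^C(1+|\xi|)^{-d-3}$. Fourier inversion in polar coordinates gives
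\[
v_L(w)=\int_{|e|=1}k_e(e\cdot w)\,de,\qquad k_e(b)=(2\pi)^{-d}\operatorname{Re}\int_0^\infty\widehat v_L(\xi e)\exp(i\xi b)\,\xi^{d-1}d\xi .
\]
The function $k_e$ and its first two derivatives are bounded by $CL^C$. For $|x|\le L$, $k_e(x)$ is an affine function of $x$ plus $\int_{-L}^Lk_e''(b)(x-b)_+\,db$. Changing variables from $(e,b)$ to $\theta$ yields
\begin{equation}\label{rep}
v(w)=a\cdot\bar w+\int_{\Sp}\nu(\theta)\sigma_\theta(w)\,d\theta\quad(w\in D),\qquad|a|+\sup|\nu|\le CL^C .
\end{equation}

\textbf{Step 5: proof of (ii).} We take $u=a\cdot\bar w+\int\nu(\theta)u_\theta\,d\theta$, with $u_\theta$ now chosen as follows. Let $r_0$ be the largest dyadic number not exceeding $\delta^\epsilon$. If $\theta$ is not $r_0$-surrounded, use the affine $u_\theta$ of Step 3. By (\ref{drop}), these $\theta$ contribute an error $\lessapprox\delta$.

For every other $\theta$, let $r(\theta)$ be the least dyadic number in $[\delta,r_0]$ at which $\theta$ is surrounded, and apply Lemma \ref{lem:local} at that radius. The points with $r(\theta)<2\delta$ contribute a squared error $\lessapprox\delta^{d+3}$.

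Group the remaining points by $r=r(\theta)/2$ and by the dyadic number $y$ with $y\le F_r(\theta)<2y$. Points with $F_r(\theta)=0$ contribute nothing on $D$, and there are $O(\log^2(1/\delta))$ other groups. A group $E$ is contained in $E_r(y)$, by the minimality of $r(\theta)$. By Lemma \ref{lem:local}(i), its error vanishes on $D$ except where $f_0<2y$. Lemma \ref{lem:local}(ii) and (\ref{many}) give
\[
\int_D\Big(\int_E\nu(\theta)\Delta_\theta\,d\theta\Big)^2f\,dw\lessapprox y\,r^{d+3}|E_r(y)|\lessapprox\delta^2r^{2d+3-2\kappa}=\delta^2 .
\]
Summing over the groups gives $\|v-u\|\lessapprox\delta$. Finally $u\in V(g)$ and $|u|_1\le CL^C$. \qed

\section{Proof of Proposition \ref{prop:prev}}

For fixed $\epsilon$, $c$ and $s$, the condition in Definition \ref{def:rough} is closed in $L^2(f)$. It is enough to consider rational $\epsilon$ and $c$, so roughness is a Borel property. Below, $s=2^{-j}$, and all coefficients $\xi$ are independent and uniform on $[-1,1]$. Both series converge absolutely and uniformly in the coefficients, so their laws have compact support.

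\textbf{Part (i).} Let $N_j$ be an $s$-net of the pairs $(z,e)$ with $|z|\le1/s$, of size at most $Cs^{-3d}$. Each Schwartz seminorm of $\psi_{z,e,s}$ is bounded by a power of $1/s$ on this net. For large $b$, therefore,
\[
G=\sum_j2^{-jb}\sum_{(z,e)\in N_j}\xi_{j,z,e}\,\psi_{z,e,2^{-j}}
\]
converges absolutely in $\mathbb B$. Given all the other coefficients, $\int(h+G)\psi_{z,e,s}$ is uniform on an interval of length at least $cs^b$. Its absolute value is below $s^{b+3d+1}$ with probability at most $Cs^{3d+1}$. By a union bound and the Borel--Cantelli lemma, $h+G$ is almost surely rough of order $b+3d+1$.

To see that this applies to $\B$, let $v$ be a Schwartz function. Symmetrize the ridge profiles $k_e$ of Step 4 above over $\pm e$. Their second derivatives are constant multiples of Fourier transforms of $|\xi|^{d+1}\widehat v(\xi e)$, so they are $O((1+|b|)^{-3})$. Hence $\|v\|_{\B}$ is bounded by a Schwartz seminorm.

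\textbf{Part (ii).} Let $\Gamma_j$ be a maximal $2^{-j}$-separated subset of $\Sp$, and let
\[
G=\sum_{j\ge1}j^{-2}2^{-jd}\sum_{\theta\in\Gamma_j}\xi_{j,\theta}\min\{\sigma_\theta,1\}.
\]
Each $\min\{\sigma_\theta,1\}$ is $\sigma_\theta$ minus a bounded multiple of a parallel unit. So the series converges absolutely in $\B\cap L^\infty$.

Fix $\epsilon$, $c$, and an integer $J>(2d+2)/\epsilon$. Let $(z,e)$ belong to an $s$-net of the pairs with $|z|\le|\log s|^c$. The net has at most $Cs^{-2d}$ points. For $i\le J$, choose $\theta_i\in\Gamma_j$ within $s$ of $\theta(z+is^{1-\epsilon/2}e,e)$. For small $s$ we can write $\theta_i=\theta(z_i,e_i)$ with $|z_i-z|+|e_i-e|\le s^{1-\epsilon}/2$. The $\theta_i$ are at distance at least $s^{1-\epsilon/2+o(1)}$ from one another and from the $J$ parallel units.

By Lemma \ref{lem:test}, the $J\times J$ matrix with entries $\int\psi_{z_i,e_i,s}\min\{\sigma_{\theta_{i'}},1\}$ has diagonal entries of size at least $s^{3/2+o(1)}$. Its off-diagonal entries are smaller than any power of $s$. Condition on all coefficients other than $\xi_{j,\theta_1},\dots,\xi_{j,\theta_J}$. The vector $(\int(h+G)\psi_{z_i,e_i,s})_{i\le J}$ then has a density bounded by $s^{-J(d+3/2)-o(1)}$. So the probability that all its entries are smaller than $s^{d+3/2+\epsilon}$ in absolute value is at most $s^{J\epsilon-o(1)}$. A union bound over the net and the Borel--Cantelli lemma finish the proof. \qed

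\section{Proofs for Sections \ref{sec:norm} and \ref{sec:qlr}}

Expectations of estimated functions are taken with the function held fixed. Let $Z_n=\E_n[qU]$. The summands are stationary ergodic martingale differences, so $\sqrt nZ_n\to^d\mathcal N(0,\E[q^2U^2])$.

\subsection{Stochastic equicontinuity}

\begin{lem}\label{lem:ep}
Let $g_0$ be a fixed function of polynomial growth. Let $\xi_t$ be a function of the $t$th observation, each of whose moments is bounded in $n$. Consider all $g=g_1-g_0$, where $g_1$ is a network with
\[
m(g_1)\le n^{1+o(1)}\bar\delta_n^2,\qquad|g_1|_1\le n^K,\qquad|g_1(w)|\le n^{o(1)}|\bar w|^p .
\]
Uniformly over these $g$,
\[
|(\E_n-\E)\,\xi_tg(W_t)|+|(\E_n-\E)\,g(W_t)^2|\le\Ot(\bar\delta_n)\,(\|g\|+\bar\delta_n).
\]
If $\gamma\ne0$, the same holds with $W_t^+$ in place of $W_t$. In particular, $\|\A g\|_n\le\Ot(1)(\|g\|+\bar\delta_n)$.
\end{lem}

\begin{proof}
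Split the sample into $l=\lceil C\log n\rceil$ interleaved subsequences with gaps $l$. The law of each is within $n\beta(l)\le n^{-2}$, in total variation, of the law of an independent sample \citep[Lemma 2]{Eberlein}. It therefore suffices to treat independent samples of size about $n/l$ and take a union bound.

Truncate $|W_t|$ at $(C\log n)^{1/\alpha}$ and $|\xi_t|$ at $n^\epsilon$. With probability tending to one this alters no observation. For large $C$ it changes all expectations by $O(n^{-2})$.

Discretize the parameters on a sufficiently fine polynomial grid. This changes all sample and population means by $O(n^{-2})$, and leaves a class of log-cardinality at most $n^{1+o(1)}\bar\delta_n^2$. Each truncated summand is bounded by $n^{2\epsilon}$ and has standard deviation at most $n^{2\epsilon}\|g\|$. Bernstein's inequality and a union bound give the bound $n^{3\epsilon}\bar\delta_n(\|g\|+\bar\delta_n)$. Since $\epsilon$ is arbitrary, the lemma follows.
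\end{proof}

\subsection{The score along a learned direction}

For an accurate network $\widetilde h$, define the linear map $\mathcal S(g)=\langle P_n\A g,\rho(\widetilde h)\rangle_n$. For $u\in V(\widetilde h)$ and real $x$,
\begin{equation}\label{quad}
L_n(\widetilde h+xu)-L_n(\widetilde h)\le-2x\,\mathcal S(u)+x^2\|P_n\A u\|_n^2+\lambda_n|x|\,|u|_1 .
\end{equation}
If $u$ has one additional unit, the same holds with $\tau_n/n$ added on the right.

\begin{lem}\label{lem:score}
Let Assumptions \ref{a:dep}--\ref{a:rates} hold and let $\widetilde h$ be accurate.

(i) $\mathcal S(v^*)=Z_n-\phi(\widetilde h-h_0)+o_P(n^{-1/2})$, and $\|P_n\A v^*\|_n^2\to^P\E q^2$.

(ii) Suppose that (A) holds; or that (B) holds and $\widetilde h=\widehat h$; or that (B) and $H_0$ hold and $\widetilde h$ is the restricted fit of type (b). Then there is $u\in V(\widetilde h)$ with
\[
|u|_1=\Ot(1),\quad\|P_n\A u\|_n^2\to^P\E q^2,\quad\phi(u)\to^P\E q^2,\quad\mathcal S(v^*-u)=o_P(n^{-1/2}).
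\]
\end{lem}

\begin{proof}
\textbf{Step 1: proof of (i).} In the regression case put $q_n=v^*$, so that $\mathcal S(v^*)=\langle q_n,\rho(\widetilde h)\rangle_n$. In the instrumental case $P_nq_n=q_n$, so the two sides differ by at most
\[
\|P_n\A v^*-q_n\|_n\,Q_n(\widetilde h)^{1/2}=\Ot(\bar\delta_n^2).
\]
Next,
\[
\langle q_n,\rho(\widetilde h)\rangle_n=\E_n[q_nU]-\E[q_n\A(\widetilde h-h_0)]-(\E_n-\E)[q_n\A(\widetilde h-h_0)].
\]
The first term is $Z_n+o_P(n^{-1/2})$, since $(q_n-q)U$ is a martingale difference whose variance tends to zero. The second expectation is $\phi(\widetilde h-h_0)+\Ot(\bar\delta_n\delta_n)$. The third term is $\Ot(\bar\delta_n\delta_n)$ by Lemma \ref{lem:ep}. The limit of the norm follows from Assumption \ref{a:rates} and the ergodic theorem.

\textbf{Step 2: case (A).} Assumption \ref{a:rates} implies $\delta_n\le n^{-c}$. So Theorem \ref{thm:feat} applies to $\widetilde h$, with probability tending to one, with $\delta=n^{o(1)}\delta_n$. It gives $u$ with $|u|_1=\Ot(1)$ and $\|v^*-u\|=\Ot(\delta_n)$. By Lemma \ref{lem:ep}, $\|\A(v^*-u)\|_n=\Ot(\delta_n)$. The two limits follow, because $\phi$ is continuous on $L^2(f)$ and $\phi(v^*)=\E q^2$.

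In the instrumental case, $|\mathcal S(v^*-u)|\le\|\A(v^*-u)\|_nQ_n(\widetilde h)^{1/2}=\Ot(\delta_n\bar\delta_n)$. In the regression case, Lemma \ref{lem:ep} gives
\[
|\mathcal S(v^*-u)|\le|(\E_n-\E)[U(v^*-u)]|+\|v^*-u\|_n\|\widetilde h-h_0\|_n=\Ot(\delta_n^2).
\]

\textbf{Step 3: case (B), unrestricted fit.} Take a ball of radius $(C\log n)^{1/\alpha}$, with $C$ large. It contains all the regressors with probability tending to one, and polynomially growing functions have norm $O(n^{-1})$ outside it. On this ball,
\[
v^*=a\cdot\bar w+\int\sigma_\theta\,d\mu(\theta),\qquad|a|+|\mu|(\Sp)\le n^{o(1)},
\]
by the definition of $\B$ or by (\ref{rep}). Take $u_\theta$ from Theorem \ref{thm:feat}(i), and put $\Delta_\theta=\sigma_\theta-u_\theta$ and $u=a\cdot\bar w+\int u_\theta\,d\mu$. By that theorem and Lemma \ref{lem:ep}, for some $c'>0$,
\[
\sup_\theta\big(\|\Delta_\theta\|+\|\A\Delta_\theta\|_n\big)=O_P(n^{-c'}).
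\]
Integrating with respect to $\mu$ gives the first three claims.

The network $\widehat h+x\Delta_\theta$ has one more unit than $\widehat h$. Minimize the right side of (\ref{quad}) over $x$ and use (B). Uniformly in $\theta$,
\begin{equation}\label{oneunit}
|\mathcal S(\Delta_\theta)|\le\lambda_n|\Delta_\theta|_1+\Ot(n^{-1/2})\,\|\A\Delta_\theta\|_n=O_P(n^{-1/2-c''})
\end{equation}
for some $c''>0$. Hence $\mathcal S(v^*-u)=\int\mathcal S(\Delta_\theta)\,d\mu=o_P(n^{-1/2})$.

\textbf{Step 4: case (B), restricted fit.} Construct $u$ and $\Delta_\theta$ in the same way from $\widehat h^R$. Put $t_\theta=\phi(\Delta_\theta)/\phi(u)$, which is $O_P(n^{-c'})$ uniformly in $\theta$. The direction $\Delta_\theta-t_\theta u$ preserves the restriction and adds one unit, so it satisfies (\ref{oneunit}). Integration gives
\[
|\mathcal S(v^*-u)|\le o_P(n^{-1/2})+o_P(1)\,|\mathcal S(u)| .
\]
By (i) and $H_0$, $\mathcal S(v^*)=O_P(n^{-1/2})$. Therefore $\mathcal S(v^*-u)=o_P(n^{-1/2})$.
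\end{proof}

\subsection{Proof of Theorem \ref{thm:plug}}

Apply Lemma \ref{lem:score} to $\widehat h$. By (\ref{refit}), the left side of (\ref{quad}) is nonnegative. Letting $x\to0$ from both sides gives $|\mathcal S(u)|\le\lambda_n|u|_1/2=o_P(n^{-1/2})$. Hence $\mathcal S(v^*)=o_P(n^{-1/2})$, and Lemma \ref{lem:score}(i) gives (\ref{al}). \qed

\subsection{Proof of Theorem \ref{thm:ad}}

Let $g=\widehat h-h_0$, so that $\|g\|_{\B}=\Ot(1)$. By Theorem \ref{thm:plug}, it suffices to show that $(\E_n-\E)[\Omega\cdot\nabla g]=o_P(n^{-1/2})$. Let $\chi_b$ be the rescaling of $\chi$ to a probability density on the ball of radius $b=n^{-c'}$, with $c'>0$ small. As in Lemma \ref{lem:ep}, we may treat the data as independent at the cost of logarithmic factors.

\textbf{Step 1: the remainder after smoothing.} The function $\Omega\cdot\nabla(\sigma_\theta-\chi_b*\sigma_\theta)$ is bounded. It vanishes at distance more than $b$ from the hyperplane of $\theta$, so its second moment is $O(b)$. It is a linear form in $\Omega$ times a difference of two fixed monotone functions of an affine form in $w$. These functions therefore form a class with polynomial uniform covering numbers. By the maximal inequality for such classes \citep[Section 3.5]{GN16}, the supremum of $|\E_n-\E|$ over the class is $\Ot(\sqrt{b/n}+1/n)$. Smoothing leaves affine functions unchanged. Integrating against a measure that represents $g$ gives
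\[
(\E_n-\E)[\Omega\cdot\nabla(g-\chi_b*g)]=o_P(n^{-1/2}).
\]

\textbf{Step 2: the smoothed part.} This part equals $\int g(y)T_n(y)\,dy$, where
\[
T_n(y)=(\E_n-\E)[\Omega(W_t)\cdot\nabla\chi_b(W_t-y)].
\]
Each summand has variance at most $Cb^{-2d-2}P(|W_t-y|\le1)$. By Assumption \ref{a:f}, this is integrable against $f(y)^{-1/2}$. So $\int T_n^2f^{-1/2}=\Ot(n^{-1}b^{-2d-2})$. H\"older's inequality gives
\[
\int g^2f^{1/2}\le\Big(\int g^2f\Big)^{1/3}\Big(\int g^2f^{1/4}\Big)^{2/3}=\Ot(\delta_n^{2/3}).
\]
By the Cauchy--Schwarz inequality, the smoothed part is $\Ot(n^{-1/2}b^{-d-1}\delta_n^{1/3})$. This is $o_P(n^{-1/2})$ for small $c'$. \qed

\subsection{Proof of Theorem \ref{thm:qlr}}

As in \citet{CLW}, we bound the statistic from both sides.

\textbf{Step 1: upper bound.} Let $u\in V(\widehat h)$ be as in the proof of Theorem \ref{thm:plug}, and put
\[
x^*=-\frac{\phi(\widehat h)-\phi_0}{\phi(u)}=-\frac{Z_n}{\E q^2}+o_P(n^{-1/2}).
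\]
The network $\widehat h+x^*u$ satisfies the restriction and is feasible in both (a) and (b). Since $\mathcal S(u)=o_P(n^{-1/2})$, inequality (\ref{quad}) gives
\[
L_n(\widehat h^R)-L_n(\widehat h)\le Z_n^2/\E q^2+o_P(n^{-1}).
\]
This step does not use the accuracy of $\widehat h^R$.

\textbf{Step 2: lower bound in case (a).} On $V(\widehat h)$, the criterion is the quadratic $Q_n$ plus a convex function, and $\widehat h$ minimizes it. Hence
\[
L_n(\widehat h^R)-L_n(\widehat h)\ge\|P_n\A(\widehat h-\widehat h^R)\|_n^2\ge\frac{\langle P_n\A v^*,\rho(\widehat h^R)-\rho(\widehat h)\rangle_n^2}{\|P_n\A v^*\|_n^2}.
\]
By Lemma \ref{lem:score}(i) for both networks and Theorem \ref{thm:plug}, the right side is $Z_n^2/\E q^2+o_P(n^{-1})$.

\textbf{Step 3: lower bound in case (b).} Apply Lemma \ref{lem:score} to $\widehat h^R$. It gives $u^R\in V(\widehat h^R)$ with $\mathcal S(u^R)=Z_n+o_P(n^{-1/2})$. With $x=Z_n/\E q^2$, inequality (\ref{quad}) gives
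\[
L_n(\widehat h)\le L_n(\widehat h^R+xu^R)+o_P(n^{-1})\le L_n(\widehat h^R)-Z_n^2/\E q^2+o_P(n^{-1}).
\]

Thus $S_n(\phi_0)=nZ_n^2/\E q^2+o_P(1)$. Finally, $\|\rho(\widehat h)\|_n^2\to^P\E U^2$ by Lemma \ref{lem:ep}. \qed

\section{Proofs for Section \ref{sec:ex}}

\subsection{Proof of Proposition \ref{prop:reg}}

\textbf{Step 1: approximation.} This is the argument of \citet{SX}, adapted to $L^2(f)$. Write $h_0=a\cdot\bar w+\int\sigma_\theta\,d\mu$. Let $m=\lceil n\lambda_n\rceil$ and $r=m^{-1/d}$. A net of $O(m)$ units makes every $\theta$ $r$-surrounded. By Lemma \ref{lem:local}, $h_0$ is a network on these units plus $\int\Delta_\theta\,d\mu$, where $\|\Delta_\theta\|^2\le Cr^3$.

Replace the last integral by its Monte Carlo estimate from $m$ independent draws from the normalized measure $|\mu|$. The expected squared error is at most $Cr^3/m$. Hence there is a nonrandom network $g_n$ with
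\[
m(g_n)\le Cm,\qquad|g_n|_1\le C,\qquad\|g_n-h_0\|^2\le Cm^{-1-3/d}\le C\lambda_n .
\]
Markov's inequality and the martingale property give $L_n(g_n)-Q_n(h_0)=\Ot(\lambda_n)$.

\textbf{Step 2: lower bound on the criterion.} Fix a function $k$. The process $\exp\sum_t[xk(W_t)U_{t+1}-Cx^2k(W_t)^2]$ is a supermartingale. Taking $x=1/(4C)$ shows that, with probability at least $1-e^{-y}$,
\[
2\langle U,k\rangle_n\le\tfrac12\|k\|_n^2+8Cy/n .
\]
Networks with $L_n(g)\le n$ have width and total weight at most $n^2$. For each width $m$, discretize them as in Lemma \ref{lem:ep}. Apply the last display with $k=g-h_0$ and $y$ a large multiple of $(m+1)\log n$. A union bound shows that, with probability tending to one, all such networks satisfy
\begin{equation}\label{basic}
L_n(g)-Q_n(h_0)\ge\tfrac12\|g-h_0\|_n^2+\lambda_n|g|_1+\frac{\tau_nm(g)-C(m(g)+1)\log n}{n}.
\end{equation}

\textbf{Step 3: completion.} Since $\tau_n=\log^2n$, Step 1, (\ref{tol}) and (\ref{basic}) give
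\[
\|\widetilde h-h_0\|_n^2=\Ot(\lambda_n),\qquad|\widetilde h|_1=\Ot(1),\qquad m(\widetilde h)=\Ot(n\lambda_n).
\]
Lemma \ref{lem:ep} then gives $\|\widetilde h-h_0\|^2=\Ot(\lambda_n)$. So $\widetilde h$ is accurate, and Assumption \ref{a:rates} holds because $\lambda_n=n^{-1/2-3/(4d+6)}$.

Case (i) satisfies (A), and case (ii) satisfies (B). In both cases, Step 1 of the proof of Theorem \ref{thm:qlr} shows that $\widehat h^R$ also satisfies (\ref{tol}) under $H_0$. It is therefore accurate. \qed

\subsection{Proof of Proposition \ref{prop:fail}}

The proof of (\ref{basic}) applies without change to the sequence $h_0=b_ng_0$. It shows that every network with at least one hidden unit has $L_n(g)-Q_n(h_0)\ge\tau_n/(2n)$, with probability tending to one. For the zero network this difference is $O_P(\log n/n)$. So the minimizer is affine with probability tending to one.

Since $\lambda_n=o(n^{-1/2})$, its coefficient vector is
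\[
(\E_n\bar W\bar W')^{-1}\,\E_n[\bar W(b_ng_0+U)]+o_P(n^{-1/2}).
\]
Multiplying by $\E[v^*\bar W']$ gives $\phi(\widehat h)=b_n\E[(\Pi v^*)g_0]+\E_n[(\Pi v^*)U]+o_P(n^{-1/2})$. Subtracting $\phi(h_0)=b_n\E[v^*g_0]$ completes the proof. \qed

\end{document}
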